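\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Deadlock Threshold for Teams of Convex Rigid Bodies under Control Barrier Function Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robots that share a workspace must avoid one another and must also arrive. Control barrier function (CBF) filters guarantee the first property, and smooth distance functions let them do so with arbitrarily tight convex models of the robots. Arrival has been proved only for very small teams or for redesigned controllers. This paper gives a sharp condition for arrival under the standard pairwise CBF quadratic program, for any number of fully actuated convex rigid bodies in $\R^d$. Define the spread of the goals as the least value, over groups of $m\ge2$ goals, of their mean distance from their centroid divided by $m^2$. If the size of the bodies is less than three times the spread, every deadlock is destabilized by a rigid rotation of one cluster. The team then arrives with probability one under arbitrarily small input noise. For generic data and large gains it arrives without noise, from almost every state in a prescribed bounded set and at every relative degree. Conversely, for every planar goal set in general position, some team of size at most a constant times the spread is trapped from an open set of states. For $n$ robots the critical distance between goals is of order $n^{2-1/d}$ body sizes, and identical balls attain it.
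\end{abstract}

\section{Introduction}

A control barrier function (CBF) filter changes a nominal input as little as possible subject to safety constraints \cite{ames}. With one constraint for each pair of robots, it is a standard way to prevent collisions in a team \cite{wang}. Recent work lets these constraints follow the true shapes of the robots \cite{thiru,funada,wei,gjk}. In particular, Usevitch and Sahleen \cite{us} showed that log-sum-exp overapproximations of convex sets have a differentiable distance, however tight they are. They prove safety and leave teams with high relative degree to future work. In their simulation four polygons also reach their goals, by turning as a group around their meeting point. Their theory does not predict arrival, and tight shapes would seem to hinder it, since two flat faces can push against each other indefinitely.

CBF controllers can create undesired equilibria, including stable ones \cite{reis,mestres}. Grover, Liu and Sycara \cite{grover} describe the deadlocks of a decentralized filter for discs as force balances. The work closest to ours is that of Jankovic, Santillo and Wang \cite{jank}. They show for two discs that the deadlocks of the centralized filter are unstable, and they observe arrival in simulations of larger teams. Other guarantees change the controller, by adding circulation \cite{wei} or coupling terms \cite{rost}, or by using a navigation function for discs with restricted goals \cite{karagoz}. To our knowledge, the unmodified filter has no convergence theorem for arbitrary team size, even for discs.

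We therefore ask when the pairwise filter brings an entire team of convex bodies to its goals. The answer is governed by the ratio of a body size $\ell$ to a goal spread $s(g)$, both defined in Definition~\ref{def:spread}. Our contributions are the following.
\begin{itemize}
\item If $\ell<3s(g)$, every deadlock is unstable, whatever the shapes (Theorem~\ref{thm:rot}). With arbitrarily small input noise the team arrives almost surely, for every gain and every safe initial state (Theorem~\ref{thm:noise}).
\item Under the same condition, for generic data and large gains, the noise-free filter of any relative degree succeeds from almost every initial state in a prescribed bounded set (Theorem~\ref{thm:ae}).
\item The condition is sharp. In the plane, the factor $3$ cannot be replaced by a large constant for \emph{any} goal set in general position (Theorem~\ref{thm:conv}). In every dimension, the critical distance between goals has order $\ell n^{2-1/d}$, and identical balls attain it (Theorem~\ref{thm:balls}).
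\end{itemize}
These results concern fully actuated bodies in free space with unbounded inputs. They do not cover the unicycles simulated in \cite{us}, or filters that split each constraint between two robots. Our view of contacts as stresses comes from the theory of packings and frameworks \cite{bbk,cw}.

Section~\ref{sec:prob} formulates the problem and Section~\ref{sec:main} proves the theorems. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Notation and Problem Formulation}
\label{sec:prob}

Let $n,d\ge2$. A configuration is $q=(p_i,R_i)_{i=1}^n$ with $p_i\in\R^d$ and $R_i\in SO(d)$. A velocity is $v=(v_i,\Omega_i)_{i=1}^n$ with $\Omega_i$ skew-symmetric. We write $\dot q=v$ for $\dot p_i=v_i$, $\dot R_i=\Omega_iR_i$. Velocities carry the inner product
\[
\ip{v}{v'}=\textstyle\sum_i\big(v_i\cdot v_i'+\ip{\Omega_i}{\Omega_i'}_i\big),
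\]
where the rotational inner products are fixed but arbitrary. Gradients are defined by $\frac{d}{dt}\varphi(q)=\ip{\nabla\varphi}{v}$. Pairs of robots are written $e=ij$, and $p_e=p_i-p_j$.

\begin{assume}\label{as:body}
Robot $i$ occupies $p_i+R_iK_i$. The set $K_i=\{x:\varphi_i(x)\le0\}$ is compact, $\varphi_i$ is $C^\infty$ with positive definite Hessian, and $\varphi_i(0)<0$.
\end{assume}

This covers balls, ellipsoids and the overapproximations of \cite{us}. For a polytope $\{x:A_kx\le b_k,\ k=1,\dots,k_0\}$ with the origin in its interior, take\footnote{The level in \cite{us} is $\log k_0$. We use $\log(k_0+1)$ because the sum has $k_0+1$ terms; this ensures containment for every $\epsilon>0$.}
\[
\epsilon\,\varphi(x)=\log\Big(1+\sum_ke^{\epsilon(A_kx-b_k)}\Big)-\log(k_0+1).
\]
The resulting body contains the polytope and tends to it as $\epsilon\to\infty$.

Fix radii with $B(0,r_i^-)\subseteq K_i\subseteq B(0,r_i^+)$ and $r_i^->0$. Let $\delta_{ij}(q)$ be the distance between bodies $i$ and $j$, and let $\mathcal O$ be the open set where all $\delta_{ij}>0$. Given margins $\rho_{ij}>0$, define
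\[
h_{ij}=\tfrac12(\delta_{ij}^2-\rho_{ij}^2),\qquad \C=\{q:h_e(q)\ge0\ \forall e\}.
\]
Configurations in $\C$ are \emph{safe}. A pair with $h_e=0$ is a \emph{contact}. A \emph{cluster} is a connected component of the graph of contacts, possibly a single robot.

\begin{lemma}\label{lem:geom}
On $\mathcal O$, each $\delta_{ij}$ is $C^\infty$, has bounded gradient, and is unchanged by a common rigid motion of bodies $i$ and $j$. Its gradients in $p_i$ and $p_j$ are $\nu_{ij}$ and $\nu_{ji}=-\nu_{ij}$, where $\nu_{ij}$ is a unit vector with
\begin{equation}\label{eq:slab}
\nu_{ij}\cdot(p_i-p_j)\ge\delta_{ij}+r_i^-+r_j^-.
\end{equation}
\end{lemma}

\subsection{Problem Formulation}

Robot $i$ has a goal $g_i\in\R^d$ and an orientation preference $G_i\in\R^{d\times d}$. The nominal velocity is $-\nabla V$, where
\[
V(q)=\textstyle\sum_i\big(\tfrac12|p_i-g_i|^2-\tr(G_i^\intercal R_i)\big).
\]
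Its translational part is the go-to-goal law $g_i-p_i$. The choice $G_i=0$ leaves the orientation free. A positive multiple of a rotation matrix specifies a goal orientation, as in \cite{gjk}. The \emph{target} $\T$ is the set of unconstrained minimizers of $V$, and $V_{\min}$ is its minimum.

For a gain $\alpha>0$ and an input perturbation $\omega$, the filter is
\begin{equation}\label{eq:qp}
\begin{aligned}
F_\omega(q)=\arg\min_v\ &\tfrac12|v+\nabla V(q)-\omega|^2\\
\text{s.t. }\ &\ip{\nabla h_e(q)}{v}+\alpha h_e(q)\ge0\quad\forall e.
\end{aligned}
\end{equation}
We write $F=F_0$. Each robot's component of $F$ solves its own program from \cite{us}, given the velocities of the others. The field $F$ is a safe gradient flow in the sense of \cite{allibhoy}. Programs like \eqref{eq:qp} need not have Lipschitz solutions \cite{regular}, so we do not assume that trajectories are unique.

\begin{lemma}\label{lem:qp}
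(a) On $\mathcal O$, the program \eqref{eq:qp} is strictly feasible whatever constants are added to its constraints. Its solution is continuous in $q$, $\omega$ and these constants.

(b) For bounded measurable $\omega(t)$, every solution of $\dot q=F_{\omega(t)}(q)$ starting in $\C$ exists for all time, stays in $\C$, and satisfies
\begin{equation}\label{eq:energy}
\dot V\le\ip{\omega}{F_\omega}-|F_\omega|^2.
\end{equation}

(c) For each $\eta>0$ there is $V_\eta$ such that $\dot V<0$ on $\C$ whenever $|\omega|\le\eta$ and $V>V_\eta$.
\end{lemma}

By the KKT conditions, $q\in\C$ is an equilibrium of $F$ exactly when
\begin{equation}\label{eq:kkt}
\nabla V=\textstyle\sum_e\mu_e\nabla h_e,\qquad\mu_e\ge0,\qquad\mu_eh_e=0.
\end{equation}
A \emph{deadlock} is an equilibrium outside $\T$. A \emph{trap} is a compact set in $\C\setminus\T$ with nonempty interior which, for some $\eta>0$, no solution with $|\omega(t)|\le\eta$ can leave.

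\begin{problem}
Determine for which bodies and goals the filtered team reaches $\T$, and for which it can be trapped.
\end{problem}

\begin{define}\label{def:spread}
Let $a$ be the minimum of $r_i^-+r_j^-+\rho_{ij}$ and $b$ the maximum of $r_i^++r_j^++\rho_{ij}$ over all pairs. Let $\gamma$ be the largest nuclear norm of the $G_i$. The \emph{size} of the team is
\[
\ell=\max(b^2,6\gamma)/a.
\]
For a set $S$ of robots whose goals have centroid $\bar g_S$, let $\sigma(S)=|S|^{-1}\sum_{i\in S}|g_i-\bar g_S|$. The \emph{spread} of the goals is
\[
s(g)=\min_{|S|\ge2}\ \sigma(S)/|S|^2.
\]
\end{define}

For identical balls with a common margin and $G=0$, the size $\ell$ is the distance between centers at contact. For overapproximated polytopes, $\ell$ stays bounded as $\epsilon\to\infty$.

\begin{assume}\label{as:spread}
$\ell<3s(g)$.
\end{assume}

Taking $|S|=2$ gives $|g_i-g_j|\ge8s(g)>b$. Thus Assumption~\ref{as:spread} implies that all $h_e$ are positive on $\T$.

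\section{Main Results}
\label{sec:main}

\subsection{Every Deadlock Can Be Rotated Away}

A cluster can turn as one rigid body, whatever the shapes of its members. Its moment of inertia opposes the turn and its contact forces favor it. The first is at most cubic in the number of members, while the second grows with the distances between their goals.

\begin{theorem}\label{thm:rot}
Let Assumptions~\ref{as:body} and~\ref{as:spread} hold, and let $q$ be a deadlock. There are a cluster $S$ and a skew-symmetric $W$ with the following property. Rotating $S$ by $e^{tW}$ about its centroid preserves all contacts and is safe for small $|t|$. Along this motion, $V'(0)=0$ and $V''(0)<0$.
\end{theorem}

\begin{proof}
Let $S$ be any cluster, $m=|S|$, and $c=\frac1m\sum_Sp_i$. The rotation sends $(p_i,R_i)$ to $(c+e^{tW}(p_i-c),e^{tW}R_i)$ for $i\in S$. It preserves contacts by Lemma~\ref{lem:geom}, and all other pairs have $h_e>0$ for small $|t|$. Along it,
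\begin{align*}
V(t)&=\text{const}-\tr(e^{tW}M_S),\\
M_S&=\textstyle\sum_{i\in S}\big((p_i-c)(g_i-c)^\intercal+R_iG_i^\intercal\big).
\end{align*}
By \eqref{eq:kkt}, $V'(0)=0$ for every $W$, so $M_S$ is symmetric. If $W$ is the unit rotation in a plane with orthogonal projection $\Pi$, then $V''(0)=\tr(\Pi M_S)$. Suppose the theorem fails. Then
\begin{equation}\label{eq:planes}
\tr(\Pi M_S)\ge0\quad\text{for all clusters and all planes.}
\end{equation}
Summing over the coordinate planes gives $\tr M_S\ge0$.

Suppose that $m\ge2$. The translational part of \eqref{eq:kkt} reads
\[
p_i-g_i=\textstyle\sum_jf_{ij}\nu_{ij},\qquad f_{ij}=\mu_{ij}\rho_{ij}\ge0.
\]
Summing over $S$ gives $c=\bar g_S$. Let $I=\sum_S|p_i-c|^2$, and let $f$ be the sum of the $f_e$ over the contacts in $S$. By \eqref{eq:slab},
\begin{align*}
af&\le\textstyle\sum_S(p_i-g_i)\cdot(p_i-c)\\
&=I-\tr M_S+\textstyle\sum_S\tr(R_iG_i^\intercal)\le I+m\gamma.
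\end{align*}
Order $S$ so that every initial segment is connected. The graph distances from the $j$th robot to its predecessors, once sorted, are at most $1,\dots,j-1$. Centers in contact are at most $b$ apart. Hence
\[
I=\frac1m\sum_{i<j}|p_i-p_j|^2\le\frac{b^2}m\sum_{i<j}(j-i)^2=\frac{b^2m(m^2-1)}{12}.
\]
The triangle and Cauchy--Schwarz inequalities give $m\sigma(S)\le\sqrt{mI}+2f$. Therefore
\[
\sigma(S)\le b\sqrt{\frac{m^2-1}{12}}+\frac{b^2(m^2-1)}{6a}+\frac{2\gamma}a\le\frac{\ell m^2}3,
\]
where we used $b\le\ell$ and $m^2-1\ge3$. This contradicts Assumption~\ref{as:spread}.

So there are no contacts, and $p=g$. Every $O\in SO(d)$ is a product of rotations by angles $\theta_k$ in mutually orthogonal planes $\Pi_k$. For $M=R_iG_i^\intercal$, \eqref{eq:planes} gives
\[
\tr(OM)-\tr M=\textstyle\sum_k(\cos\theta_k-1)\tr(\Pi_kM)\le0.
\]
Each $R_i$ is thus optimal, and $q\in\T$, a contradiction.
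\end{proof}

\subsection{Arrival under Arbitrarily Small Noise}

Let $\omega(t)$ hold the value $\omega_k$ for a duration $\tau_k$, $k=1,2,\dots$. The pairs $(\omega_k,\tau_k)$ are independent and uniform on $\{|\omega|\le\eta\}\times[0,1]$. A solution is \emph{nonanticipating} if, for each $k$, its history over the first $k$ periods and the first $k$ pairs are jointly independent of the later pairs.

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{as:body} and~\ref{as:spread} hold, and let $\alpha,\eta,\varepsilon>0$ be arbitrary. From every safe initial state, every nonanticipating solution of $\dot q=F_{\omega(t)}(q)$ stays safe and reaches $\{V\le V_{\min}+\varepsilon\}$ in finite expected time. If $\varepsilon$ is small enough and the noise is then removed, $q(t)\to\T$. In particular, there is no trap.
\end{theorem}

\begin{proof}
We first claim that for each $q\in\C\setminus\T$ there are a constant $\omega$ with $|\omega|<\eta$ and a time $\tau\in(0,1)$ such that \emph{every} solution from $q$ has $V(q(\tau))<V(q)$. If $F(q)\ne0$, take $\omega=0$ and use \eqref{eq:energy}.

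Otherwise, let $w$ be the vector field that generates the rotation of Theorem~\ref{thm:rot}, and let $\lambda=-V''(0)>0$. Take $\omega=\kappa w(q)$ with $\kappa>0$ small. At points $q'$ near $q$, the vector $F_\omega(q')$ is small. Only pairs in contact at $q$ can then be active in \eqref{eq:qp}, and the other constraints can be dropped. The remaining feasible set is invariant under adding multiples of $w(q')$. Denote components along and across $w(q')$ by $\parallel$ and $\perp$. It follows that
\[
F_\omega^\parallel=\omega^\parallel-(\nabla V)^\parallel,\qquad F_\omega(q)=\omega.
\]
Splitting \eqref{eq:energy} into these components gives
\[
\dot V\le\frac{\ip{\nabla V}{w}\ip{w}{F_\omega}}{|w|^2}+\frac{|\omega^\perp|^2}4.
\]
Along any solution from $q$ we have $\ip{\nabla V}{w}=-\kappa\lambda t+o(t)$, $\ip{w}{F_\omega}/|w|^2=\kappa+o(1)$ and $|\omega^\perp|=O(t)$. These estimates are uniform over solutions because $F_\omega$ is continuous. Hence $\dot V\le-\kappa^2\lambda t+o(t)$, which proves the claim.

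By the Arzel\`a--Ascoli theorem, limits of solutions are solutions. So $V$ drops by a fixed positive amount for all solutions with data in some neighborhood of $(q,\omega,\tau)$.

By Lemma~\ref{lem:qp}(c), the state stays in a compact sublevel set $\K$ of $V$ in $\C$. Cover $\K\cap\{V\ge V_{\min}+\varepsilon\}$ by finitely many of these neighborhoods. We obtain $\kappa_0,\pi_0>0$ such that, from any state in this set, the next period lowers $V$ by $\kappa_0$ with conditional probability at least $\pi_0$. Let $J$ be an integer greater than $(\max_\K V-V_{\min})/\kappa_0$. Each block of $J$ periods reaches $\{V\le V_{\min}+\varepsilon\}$ with conditional probability at least $\pi_0^J$. The hitting time therefore has an exponential tail.

Near $\T$ the $h_e$ are bounded below and $\nabla V$ is small, so $F=-\nabla V$. The polynomial $V$ has finitely many critical values on the configuration space. For small $\varepsilon$, its gradient flow from $\{V\le V_{\min}+\varepsilon\}$ thus converges to $\T$.
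\end{proof}

\subsection{Arrival without Noise at Any Relative Degree}

Now let $\dot q=v$ and $v^{(r-1)}=u$, so that $h_e$ has relative degree $r\ge1$. Write $D=d/dt$. For a second gain $\beta\ge1$ and $j=1,\dots,r$, set
\[
y_j=(1+D/\beta)^{j-1}v,\quad\psi_{e,j}=(1+D/\beta)^{j-1}(D+\alpha)h_e.
\]
The state is $(q,y)$ with $y=(y_1,\dots,y_{r-1})$. The nominal input $u_{\rm nom}$ is the one that makes $y_r=-\nabla V$. For $r=2$ this is the proportional-derivative law $-\beta(v+\nabla V)$. The exponential CBF filter \cite{nguyen} is
\begin{equation}\label{eq:hocbf}
\min_u|u-u_{\rm nom}|^2\quad\text{s.t.}\quad\psi_{e,r}\ge0\quad\forall e.
\end{equation}
For $r=1$ this is \eqref{eq:qp}. A state is \emph{admissible} if $q\in\C$ and $\psi_{e,j}\ge0$ for all $e$ and all $j<r$. By the comparison lemma, \eqref{eq:hocbf} preserves admissibility.

The next lemma is a version of the genericity theorem of \cite{spingarn}.

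\begin{lemma}\label{lem:generic}
For almost every $\rho$, and then for almost every $(g,G)$, the following hold. At every $q\in\C$, the gradients $\nabla h_e$ of the contacts are linearly independent. Every compact subset of $\C$ contains finitely many equilibria. At each equilibrium, $\mu_e>0$ for every contact.
\end{lemma}

\begin{theorem}\label{thm:ae}
Let Assumptions~\ref{as:body} and~\ref{as:spread} hold, with $(\rho,g,G)$ as in Lemma~\ref{lem:generic}. Fix $r\ge1$ and a bounded set $\mathcal B$ of initial values of $(q,v,\dots,v^{(r-2)})$. There is $\alpha_0$ such that the following holds for all $\alpha\ge\alpha_0$ and $\beta\ge\beta_0(\alpha)$. From every admissible state in $\mathcal B$, the closed loop \eqref{eq:hocbf} has a unique solution, which is safe for all time. From almost every such state, $y(t)\to0$ and $q(t)$ converges to a point of $\T$.
\end{theorem}

\begin{proof}
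\emph{Step 1: Reduction.} We have $\dot y_j=\beta(y_{j+1}-y_j)$. Induction on $j$ gives
\[
\psi_{e,j}=\ip{\nabla h_e}{y_j}+\alpha h_e+\chi_{e,j}/\beta,
\]
where $\chi_{e,1}=0$ and
\[
\chi_{e,j+1}=\chi_{e,j}+\ip{D\nabla h_e}{y_j}+\alpha\ip{\nabla h_e}{y_1}+D\chi_{e,j}/\beta.
\]
So $\chi_{e,j}$ is a polynomial in $y_1,\dots,y_{j-1}$ and $1/\beta$, with coefficients smooth in $q$, and it vanishes at $y=0$.

Let $Z(q,\chi)$ solve \eqref{eq:qp} with $\omega=0$ and with $\chi_e$ added to constraint $e$. Since $y_r+\nabla V=\beta^{1-r}(u-u_{\rm nom})$, the filter \eqref{eq:hocbf} is always feasible and is given by
\[
y_r=Z\big(q,(\chi_{e,r}/\beta)_e\big),\qquad Z(q,0)=F(q).
\]

Put $\zeta_j=y_j-F(q)$ for $j<r$; for $r=1$, read $\zeta=0$. Let $B$ be the Hurwitz matrix with $(B\zeta)_j=\zeta_{j+1}-\zeta_j$, where $\zeta_r=0$. Let $P$ solve $B^\intercal P+PB=-I$. On $\C$ the zero velocity is feasible, so $|F|\le|\nabla V|$ and $|F+\nabla V|\le|\nabla V|$. Hence $V+\zeta^\intercal P\zeta\le c_1$ at all admissible initial states in $\mathcal B$, with $c_1$ independent of the gains. Define
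\[
\K=\{q\in\C:V\le c_1+2\}.
\]
Below, $C$ is independent of both gains and $C_\alpha$ is independent of $\beta$.

\emph{Step 2: Regularity.} By Lemma~\ref{lem:generic} and compactness, there is $h_0>0$ such that the gradients of the constraints with $h_e\le h_0$ are independent on $\K$. A constraint that is active in the program for $F$ has $\alpha h_e=-\ip{\nabla h_e}{F}\le C$. For large $\alpha$ the active gradients are therefore independent.

For a smoothly parameterized strictly convex quadratic program, this independence makes the solution and multipliers locally Lipschitz. It also makes the optimal value $C^1$, with gradient equal to the parameter gradient of the Lagrangian \cite{robinson,bonnans}. Thus $Z$ is locally Lipschitz near $\K\times\{0\}$.

Write $F=-\nabla V+\sum_e\mu_e\nabla h_e$. Pairing this identity with the velocity $(p_i,0)_i$ and using \eqref{eq:slab} gives $\sum_e\mu_e\le C$ on $\K$. In analogy with the forward--backward envelope \cite{stella}, define
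\[
\Phi=V+\alpha^{-1}\big(\ip{\nabla V}{F}+\tfrac12|F|^2\big).
\]
The bracket is the optimal value of the program with objective $\ip{\nabla V}{v}+\frac12|v|^2$, and lies in $[-\frac12|\nabla V|^2,0]$. Its gradient differs from $-\alpha\sum_e\mu_e\nabla h_e$ by at most $C|F|$. So for large $\alpha$, on $\K$,
\begin{equation}\label{eq:env}
V-1\le\Phi\le V,\qquad|\nabla\Phi+F|\le\tfrac12|F|.
\end{equation}

\emph{Step 3: Convergence.} Let $\mathcal X$ be the compact set of admissible states with $q\in\K$ and $\zeta^\intercal P\zeta\le c_1+2-V_{\min}$. For large $\beta$, the closed loop is locally Lipschitz near $\mathcal X$. In $\mathcal X$, for $r\ge2$, we have $|y_r-F|\le C_\alpha|y|/\beta$ and, at almost every time, $|\dot F|\le C_\alpha|y|$. Thus
\[
|\dot\zeta-\beta B\zeta|\le C_\alpha(|F|+|\zeta|).
\]
For $U=\Phi+\zeta^\intercal P\zeta$ and large $\beta$, \eqref{eq:env} yields
\begin{align*}
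\dot U&\le-\tfrac12|F|^2-\beta|\zeta|^2+C_\alpha|\zeta|(|F|+|\zeta|)\\
&\le-\tfrac14(|F|^2+|\zeta|^2).
\end{align*}
So $U\le c_1$. By \eqref{eq:env}, $V\le c_1+1$ and $\zeta^\intercal P\zeta\le c_1+1-V_{\min}$, so the state never leaves $\mathcal X$. Barbalat's lemma gives $F\to0$ and $\zeta\to0$. As $\K$ contains finitely many equilibria, the state converges to some $(q^*,0)$ with $F(q^*)=0$.

\emph{Step 4: Deadlocks attract a null set.} Let $q^*$ be a deadlock with contact set $A$ and multipliers $\mu^*$. By Lemma~\ref{lem:generic}, the active set near $(q^*,0)$ is exactly $A$, and the closed loop is smooth there. Let $H$ be the Hessian of $V-\sum_A\mu_e^*h_e$ at its critical point $q^*$. The linearized closed loop, in the displacement $\xi$, is
\begin{align*}
(1+D/\beta)^{r-1}D\xi&=-H\xi+\textstyle\sum_A\hat\mu_e\nabla h_e(q^*),\\
0&=(1+D/\beta)^{r-1}(D+\alpha)\ip{\nabla h_e(q^*)}{\xi}
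\end{align*}
for $e\in A$, where the second line determines the $\hat\mu_e$.

Let $T$ be the subspace orthogonal to the contact gradients. The rotation of Theorem~\ref{thm:rot} has its initial velocity $w$ in $T$, and $\ip{w}{Hw}=V''(0)<0$. So the compression of $H$ to $T$ has an eigenvalue $-\lambda<0$, with eigenvector $\xi_0$. Choose $\kappa>0$ with $\kappa(1+\kappa/\beta)^{r-1}=\lambda$. Then $\xi=e^{\kappa t}\xi_0$ solves the linearized equations, so $\kappa$ is an eigenvalue of the closed loop.

By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, all forward orbits that remain near $(q^*,0)$ lie in a $C^1$ submanifold of positive codimension. An orbit converging to $(q^*,0)$ lies in this submanifold at some integer time. The backward flow near $\mathcal X$ is locally Lipschitz, so it maps null sets to null sets. A countable union over these times and over the deadlocks completes the proof.
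\end{proof}

\begin{remark}
For $r=1$ one can use $V$ in place of $U$. A large gain is then needed only to make $F$ locally Lipschitz. The conclusion holds for every $\alpha$ at which $F$ has this property, which is the kind of regularity assumed in \cite{us}.
\end{remark}

\subsection{Sharpness of the Condition}

In this subsection $r=1$, $G=0$, the gain $\alpha$ is arbitrary, and the bodies are balls centered at the $p_i$. Safety means $|p_e|\ge D_e$, where the contact distance $D_e$ is the sum of two radii and a margin. Given weights $\mu_e>0$ on a set $\mathcal E$ of pairs, let
\[
(Lp)_i=\textstyle\sum_{j:\,ij\in\mathcal E}\mu_{ij}(p_i-p_j).
\]
A set $\mathcal E$ of pairs within $S$ is \emph{rigid} at $p$ if every $\xi$ with $p_e\cdot\xi_e=0$ on $\mathcal E$ has the form $\xi_i=x+Wp_i$ on $S$, with $x\in\R^d$ and $W$ skew-symmetric.

\begin{lemma}\label{lem:trap}
Let $p$ be safe, let $\mathcal E$ be a rigid set of contacts on $S$ with $|S|\ge2$, and let $g=p-Lp$. Suppose that for all $x\in\R^d$ and all skew-symmetric $W\ne0$,
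\begin{equation}\label{eq:stable}
\textstyle\sum_{\mathcal E}\mu_e|Wp_e|^2<\sum_S|x+Wp_i|^2.
\end{equation}
Then $p$ is a strict local minimizer of $V$ among safe positions, and the team has a trap. After any sufficiently small change of goals, preferences, margins and shapes, an open set of initial states still fails to approach $\T$.
\end{lemma}

Our first construction is a chain of discs in compression, with the goals assigned so that the chain resists rotation. It uses the following estimate. For $1\le j,k\le m-1$, put
\[
N_{kj}=\frac{\min(j,k)\,(m-\max(j,k))}m,\qquad\kappa_k=\frac{k(m-k)}2.
\]
The matrix $(N_{kj})$ is symmetric, with row sums $\kappa_k$.

\begin{lemma}\label{lem:linear}
There are absolute constants $\theta_0,C_0>0$ with the following property. Let $0<\theta\le\theta_0$, $m\ge10$, $\Lambda>0$ and $t\le2\theta m$. Call $k$ \emph{outer} if $\min(k,m-k)\le t$, and \emph{inner} otherwise. Suppose that
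\begin{itemize}
\item $\Lambda/2\le X_k\le3\Lambda$ for outer $k$;
\item $|X_k|\le2\Lambda\le2\theta\kappa_k$ for inner $k$;
\item $\sum_kX_k\le-\Lambda m/4$.
\end{itemize}
Then for every $Y$ the system
\begin{equation}\label{eq:slopes}
(\kappa_k+X_k)\lambda_k=Y_k+\textstyle\sum_jN_{kj}\lambda_j
\end{equation}
has a unique solution, and $\|\lambda\|_\infty\le C_0\|Y\|_\infty/\Lambda$.
\end{lemma}

\begin{theorem}\label{thm:conv}
There is an absolute constant $C$ with the following property. For any $n\ge2$ distinct goals in the plane, no three on a line, there are discs and pairwise margins with $\ell\le Cs(g)$ for which the team has a trap.
\end{theorem}

\begin{proof}
Write $s=s(g)$. We fix a small absolute constant $\theta$ first, and then a large constant $C_1$ depending on $\theta$.

If two goals are within distance $C_1s$, take all contact distances equal to $2C_1s$. The target is then unsafe, and by Lemma~\ref{lem:qp}(c) any large sublevel set of $V$ in $\C$ is a trap. So assume that all goals are more than $C_1s$ apart.

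\emph{Step 1: Two tight groups.} Let $S_0$ attain the minimum defining $s$, and put $m_0=|S_0|$ and $\sigma=sm_0^2$. More than half of its goals lie within $2\sigma$ of their centroid. Hence $4m_0^2>C_1$, and we may take $m_0$ as large as needed.

Partition this disc of radius $2\sigma$ into $J=J(\theta)$ cells of diameter at most $\theta\sigma/64$. Let $N=\lfloor m_0/(4J)\rfloor$. The cells containing at least $N$ goals contain at least $m_0/4$ goals in total. By the definition of $s$, the mean deviation of these goals is at least $\sigma/16$, so two of them are at least $\sigma/16$ apart. Select $N$ goals from each of their two cells.

Choose coordinates in which the two groups have centroids $(\pm\Lambda,0)$. Then $\sigma/64\le\Lambda\le2\sigma$, and each group has diameter at most $\theta\Lambda$. Choose the unit of length so that $\Lambda=\theta^2N^2$. In this unit $s\ge\theta^2/(128J^2)$. For large $C_1$, all goals are therefore more than $1$ apart.

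\emph{Step 2: Ordering.} Let $S$ consist of the two groups and all other goals within $10N$ of the origin. By the definition of $s$, the number of these extra goals is $O(\sqrt N)$, with a constant depending on $\theta$. So $m=|S|$ lies in $[2N,3N]$. Move the origin to the centroid of $S$, a shift of $O(\sqrt N)$.

By the Steinitz lemma \cite{steinitz}, planar vectors of norm at most $1$ with zero sum can be ordered so that all partial sums have norm at most $2$. Order each group in this way, using the deviations from its own centroid.

Let $t$ be the odd integer in $[\theta m,\theta m+2)$. Take a walk $z_0=0,z_1,\dots,z_m=0$ with $N$ steps $+1$, $N$ steps $-1$ and $m-2N$ steps $0$, as follows. On each block of outer indices it runs $1,2,1,\dots,1$. On the inner indices it takes values in $\{-1,0\}$, and equals $-1$ exactly $N-t-1$ times. List $S$ as $g_1,\dots,g_m$, using the next goal of the group near $(\pm\Lambda,0)$ at a step $\pm1$ and an extra goal at a step $0$.

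Put $(X_k,Y_k)=g_1+\dots+g_k$. The extra goals and the shift of origin contribute $O(N^{3/2})$, which is at most $\theta\Lambda$ for large $N$. Therefore
\[
|X_k-z_k\Lambda|\le5\theta\Lambda,\qquad|Y_k|\le5\theta\Lambda.
\]
For inner $k$ we have $\kappa_k\ge\theta m^2/4\ge\Lambda/\theta$. Also,
\[
\textstyle\sum_kX_k\le\Lambda(5t+1-N+5\theta m)\le-\Lambda m/4.
\]
So Lemma~\ref{lem:linear} applies. For small $\theta$, the solution of \eqref{eq:slopes} has $\|\lambda\|_\infty\le1$.

\emph{Step 3: A balanced chain.} Define $p_1,\dots,p_m$ by $p_{k+1}-p_k=(1,\lambda_k)$ and $\sum_kp_k=0$. Give the pair $(k,k+1)$ the weight $\mu_k=\kappa_k+X_k>0$. Direct summation gives
\[
-\textstyle\sum_{j\le k}p_j=\big(\kappa_k,\ \sum_jN_{kj}\lambda_j\big).
\]
Hence \eqref{eq:slopes} says that $\sum_{j\le k}(g_j-p_j)=\mu_k(p_{k+1}-p_k)$. Taking differences gives $g=(I-L)p$ on $S$.

The matrix $I-L$ is invertible. Indeed, a scalar null vector has zero sum, and its differences solve \eqref{eq:slopes} with $Y=0$. Summation by parts gives
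\begin{equation}\label{eq:stiff}
\begin{aligned}
\textstyle\sum_S|p_k|^2-\sum_e\mu_e|p_e|^2&=\textstyle\sum_Sp_k\cdot g_k\\
&=-\textstyle\sum_k(X_k+Y_k\lambda_k)>0.
\end{aligned}
\end{equation}

\emph{Step 4: Bracing.} Add the pairs $(k,k+2)$ with small positive weights, perturb all weights slightly, and redefine $p=(I-L)^{-1}g$. The left side of \eqref{eq:stiff} stays positive and $\sum_kp_k$ stays zero. In the plane, this is condition \eqref{eq:stable}.

The signed area of $p_k,p_{k+1},p_{k+2}$ is a rational function of the weights. It is nonzero at zero weights, where $p=g$. We may therefore choose the perturbation so that all these areas are nonzero. The weighted pairs then form a strip of nondegenerate triangles, which is rigid.

Use discs of radius $1/8$. Set $D_e=|p_e|\in[\frac12,3]$ for the weighted pairs and $D_e=\frac12$ for all others. Place the robots outside $S$ at their goals. The chain lies within $5N$ of the origin and these goals lie beyond $9N$, so the configuration is safe. Lemma~\ref{lem:trap} gives a trap. Finally, $\ell\le18\le Cs$.
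\end{proof}

The margins in Theorem~\ref{thm:conv} vary from pair to pair. The next construction uses identical balls and a common margin, in any dimension. Let $\mathbf a_1,\dots,\mathbf a_d$ be unit vectors with $\mathbf a_i\cdot\mathbf a_j=\frac12$ for $i\ne j$. For $k\ge1$, let $\mathcal P_k$ be the union over $j$ of the arms
\[
\Big\{\textstyle\sum_ic_i\mathbf a_i:\ c_j\in\{0,\dots,k\},\ c_i\in\{0,1\}\text{ for }i\ne j\Big\}.
\]

\begin{lemma}\label{lem:rigid}
Distinct points of $\mathcal P_k$ are at distance at least $1$. The pairs at distance $1$ are those that differ by $\pm\mathbf a_i$ or $\mathbf a_i-\mathbf a_j$, and they form a rigid set.
\end{lemma}

\begin{theorem}\label{thm:balls}
Let $\Delta=\min_{i\ne j}|g_i-g_j|$. If $\Delta>2\ell n^{2-1/d}$, then Assumption~\ref{as:spread} holds. Conversely, there is $c_d>0$ such that, for all large $n$, a team of $n$ identical balls with a common margin has a trap for some goals with $\Delta\ge c_d\,\ell n^{2-1/d}$.
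\end{theorem}

\begin{proof}
Take $m\ge2$ goals, indexed by $S$. The open balls of radius $\Delta/2$ around them are disjoint. The mean distance from $\bar g_S$ over their union is at least its value for a centered ball of equal volume, which is at least $\Delta m^{1/d}/3$. It is also at most $\sigma(S)+\Delta/2\le2\sigma(S)$. Hence $s(g)\ge\Delta n^{1/d-2}/6$, which proves the first claim.

For the converse, normalize $\ell=1$ and let $k=\lfloor n/(d2^{d-1})\rfloor-1$. Place balls at the points of $\mathcal P_k$. There are at most $n$ of them, and each has at most $d(d+1)$ contacts. For skew-symmetric $W$, put $Q(W)=\sum_j|W\mathbf a_j|^2$. Each contact has $|Wp_e|^2\le2Q(W)$. The points $\mathbf a_j,2\mathbf a_j,\dots,k\mathbf a_j$ alone give
\[
\textstyle\sum_i|x+Wp_i|^2\ge\frac1{12}k(k^2-1)Q(W).
\]
So \eqref{eq:stable} holds for all weights in $(0,\bar\mu)$, where
\[
\bar\mu=\frac{k(k^2-1)}{24d(d+1)n}\ge c_d'n^2.
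\]

Draw the weights independently and uniformly from $(0,\bar\mu)$, and set $g=p-Lp$. Each ball $i$ has $d$ contacts with directions $\pm\mathbf a_1,\dots,\pm\mathbf a_d$. Condition on all other weights. Then $g_i-g_j$ is affine in these $d$ weights, with columns $\pm\mathbf a_l$ or $\pm2\mathbf a_l$. Therefore
\[
\Pr(|g_i-g_j|<\Delta_0)\le C_d(\Delta_0/\bar\mu)^d.
\]
This event depends only on the weights at $i$ and $j$. It is thus mutually independent of all but $C_d'n$ of the other such events.

The Lov\'asz local lemma \cite{alon} says that events of probability at most $\pi$, each mutually independent of all but $k'$ others, can all be avoided if $\mathrm e\,\pi(k'+1)\le1$. It gives weights for which all goals are at least $\Delta_0=c_d''\bar\mu n^{-1/d}$ apart. Put the remaining robots at distant, widely separated goals, and apply Lemmas~\ref{lem:trap} and~\ref{lem:rigid}.
\end{proof}

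\section{Examples}
\label{sec:ex}

The following examples are analytic and take $r=1$.

\emph{Goals on a circle.} Let $n$ goals be evenly spaced on a circle of radius $\varrho$, as in the usual position-swapping test. The $k$th nearest goal to any given one is at distance at least $2\varrho k/n$. Any $m$ goals thus have mean pairwise distance at least $\varrho m/n$, and $\sigma(S)$ is at least half of that. Hence
\[
\varrho/(2n^2)\le s(g)\le\varrho/n^2.
\]
Theorem~\ref{thm:noise} gives arrival for all shapes when $\varrho>\frac23\ell n^2$. Theorem~\ref{thm:conv} gives a trapped team with $\ell\le C\varrho/n^2$. The critical radius is quadratic in $n$, although a linear radius is enough to hold the robots.

\emph{Rotation is essential.} Take two aligned unit squares with frozen orientations and margin $\rho$. Suppose that each overapproximation lies within distance $\kappa$ of its square. Let $x=p_1-p_2$ and $g_1-g_2=(-\Delta,0)$. Start at $x=(1+\rho+3\kappa,0)$, with the centroid at the centroid of the goals. Then $4V=(1+\rho+\Delta+3\kappa)^2$. To leave the region $\{x_1>0,\ |x_2|<1\}$, the state must pass through a point with
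\[
4V\ge(1+\rho+\Delta)^2+1.
\]
Inequality \eqref{eq:energy} still holds, so for small $\kappa$ this is impossible, from this state and from all nearby ones. Without rotation, tight enough approximations prevent arrival for every $\Delta$. With rotation, one condition guarantees it at every tightness.

\emph{Crowded goals.} Suppose only that all $h_e>0$ on $\T$. Choose $\lambda\ge1$ with $\ell<3\lambda s(g)$. Use Theorem~\ref{thm:noise} to approach the dilated goals $\lambda g$ closely, then restore $g$ and remove the noise. The unfiltered motion stays near the compact set of configurations with optimal orientations and positions $\lambda'g$, $1\le\lambda'\le\lambda$. By \eqref{eq:slab}, dilation does not decrease any $\delta_e$, so all $h_e$ stay bounded away from zero. For large $\alpha$ the filter does not act in this second phase, and the team arrives. One waypoint per robot thus suffices for any strictly safe target.

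\section{Conclusion}
\label{sec:concl}

For fully actuated convex bodies, the pairwise CBF filter has no trap when the body size is below three times the goal spread. The condition is uniform in the tightness of the shape models, and for generic data and large gains it yields arrival at every relative degree. It is sharp up to a constant for every planar goal set in general position, and in the worst case in every dimension. We have not proved noise-free arrival for all gains, or a converse for every goal set when $d\ge3$ or when the margins are equal. Unicycles and fixed obstacles also remain open, since they obstruct the rigid rotations on which the proof relies.

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:geom}}]
Smoothness follows the argument of \cite{us}. The closest points $x_i,x_j$ are unique by strict convexity. They are distinct, so both multipliers of the distance program are positive and the Hessian of its Lagrangian is positive definite. The two constraint gradients are nonzero and involve different variables. The KKT Jacobian is therefore invertible, and the implicit function theorem applies.

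With $\nu_{ij}=(x_i-x_j)/\delta_{ij}$, the envelope theorem gives
\[
\dot\delta_{ij}=\nu_{ij}\cdot\big(v_i+\Omega_i(x_i-p_i)-v_j-\Omega_j(x_j-p_j)\big).
\]
This proves the gradient claims, and invariance is clear. A slab of width $\delta_{ij}$ normal to $\nu_{ij}$ separates the bodies, and hence their inner balls. This gives \eqref{eq:slab}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:qp}}]
(a) By \eqref{eq:slab}, the dilation velocity $(p_i,0)_i$ has positive inner product with every $\nabla h_e$; separating bodies by dilation is an idea of de Bruijn \cite{debruijn}. A large multiple of this velocity is strictly feasible. Strict feasibility and strong convexity imply continuity.

(b) Local solutions exist by continuity, and $\dot h_e\ge-\alpha h_e$ keeps them in $\C$. There the feasible set contains $0$, and $F_\omega$ is the projection of $\omega-\nabla V$ onto it. So $\ip{\omega-\nabla V}{F_\omega}\ge|F_\omega|^2$, which is \eqref{eq:energy}. Global existence follows from (c), because sublevel sets of $V$ in $\C$ are compact.

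(c) By \eqref{eq:energy}, it suffices to bound $V$ at points where $|F_\omega|\le\eta$. There an active pair has $\alpha(\delta_e^2-\rho_e^2)\le C\eta\delta_e$. So each component $S$ of the graph of active pairs has bounded diameter. In the sum over $S$ of the translational stationarity conditions, the constraint forces cancel. This leaves $|\sum_S(p_i-g_i)|\le2n\eta$. All positions are therefore bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:generic}}]
By Sard's theorem, for almost every $\rho$ and every set $A$ of pairs, $(\rho_e)_{e\in A}$ is a regular value of $(\delta_e)_{e\in A}$ on $\mathcal O$. This gives independence. It also makes $\mathcal M_A=\{h_e=0,\ e\in A\}$ a closed submanifold of $\mathcal O$.

View $\mathcal M_A$ in the Euclidean space of all $(p,R)$. Up to a constant, $V$ equals $\frac12|p|^2$ minus the linear function with coefficients $(g,G)$. So $q$ is critical for $V|_{\mathcal M_A}$ exactly when $(g,G)=(p,0)+\nu$, with $\nu$ normal to $\mathcal M_A$ at $q$. When $(g,G)$ is a regular value of this map on the normal bundle, all critical points are nondegenerate. By Sard's theorem this holds almost everywhere. A compact set then contains finitely many critical points, and every equilibrium is one of them for its own contact set.

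Suppose that an equilibrium with contact set $A$ has $\mu_e=0$ for some $e\in A$. Then it is critical on $\mathcal M_{A\setminus\{e\}}$. So $(g,G)$ lies in the image of the normal bundle of $\mathcal M_{A\setminus\{e\}}$ restricted to the hypersurface $\mathcal M_A$. This restricted bundle has dimension one less than the ambient space, so its image is null.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trap}}]
For $p'=p+\xi$, expanding the squares gives
\begin{align*}
2\big(V(p')-V(p)\big)={}&\textstyle\sum_{\mathcal E}\mu_e(|p_e'|^2-D_e^2)\\
&+|\xi|^2-\textstyle\sum_{\mathcal E}\mu_e|\xi_e|^2.
\end{align*}
Suppose that safe points $p'\ne p$ with $V(p')\le V(p)$ tend to $p$. Pass to a subsequence with $\xi/|\xi|\to\hat\xi$. Each term of the first sum is nonnegative, and hence is $O(|\xi|^2)$. So $p_e\cdot\hat\xi_e=0$ on $\mathcal E$, and $\hat\xi_i=x+Wp_i$ on $S$. The identity also gives $1=|\hat\xi|^2\le\sum_{\mathcal E}\mu_e|Wp_e|^2$. This forces $W\ne0$ and contradicts \eqref{eq:stable}.

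We have $p\ne g$, since $p\cdot Lp>0$. Take a closed ball around $p$ that excludes $g$ and in which $p$ is the only safe minimizer. Choose a level $c>V(p)$ below the values of $V$ at all safe points of the boundary sphere.

The equilibria with a given contact set form a semialgebraic set. By \eqref{eq:kkt}, $V$ is constant along smooth curves in this set. So $V$ takes finitely many values at equilibria, and we can choose $c$ to avoid them. Let $\mathcal U$ consist of the safe configurations with positions in the ball and $V\le c$. It contains strictly safe dilates of $p$, so it has nonempty interior. On its part where $V=c$, the norm $|F|$ has a positive lower bound, and $|F_\omega|\ge|F|-|\omega|$. By \eqref{eq:energy}, $\dot V<0$ there for small $\eta$. Thus $\mathcal U$ is a trap.

Finally, a strictly safe point inside the ball has lower cost than every safe point on the sphere. By compactness this survives small changes of the data. Since $V$ is nonincreasing when $\omega=0$, solutions from near that point never leave the ball.
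\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:linear}}]
Let $\lambda$ be any solution. Put $M=\|\lambda\|_\infty$ and $\eta=\|Y\|_\infty/\Lambda$. All implied constants below are absolute.

The matrix $P_{kj}=N_{kj}/\kappa_k$ is stochastic. Its entries are $2j/(mk)$ for $j\le k$ and $2(m-j)/(m(m-k))$ for $j\ge k$. They are at most $2/m$, and at least $1/(2m)$ when $m/4\le j\le3m/4$. So all rows share a common mass of at least $1/5$, and each row gives mass at most $8\theta$ to the outer indices.

Let $\Theta$ be the oscillation of $\lambda$ over the inner indices, and let $\lambda^\circ$ be one inner entry. For inner $k$, \eqref{eq:slopes} gives $|\lambda_k-(P\lambda)_k|\le\theta(\eta+2M)$. Replacing the outer entries by $\lambda^\circ$ changes each $(P\lambda)_k$ by at most $16\theta M$. Hence
\[
\Theta\le\tfrac45\Theta+O(\theta(\eta+M)),
\]
and so $\Theta=O(\theta(\eta+M))$.

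Summing \eqref{eq:slopes} over $k$ and using the symmetry of $(N_{kj})$ gives $\sum_kX_k\lambda_k=\sum_kY_k$. Since $|\sum_kX_k|\ge\Lambda m/4$,
\[
|\lambda^\circ|\le4\eta+8\Theta+96\theta M.
\]
All inner entries of $\lambda$, and all entries of $P\lambda$, are therefore $O(\eta+\theta M)$. For outer $k$ we have $X_k\ge\Lambda/2$, so $|\lambda_k|\le|(P\lambda)_k|+2\eta$. Thus $M=O(\eta+\theta M)$, and $M\le C_0\eta$ for small $\theta$. The case $Y=0$ shows that the square system is injective, and hence invertible.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rigid}}]
The claims about distances follow from
\[
\textstyle|\sum_ic_i\mathbf a_i|^2=\frac12\big(\sum_ic_i^2+(\sum_ic_i)^2\big).
\]
Let $\xi$ preserve all unit distances to first order. Consider one lattice cell, a translate of $\{\sum_ic_i\mathbf a_i:c_i\in\{0,1\}\}$. Put $\phi_i=\mathbf a_i\cdot\xi$, and let $\partial_i$ be the forward difference along $\mathbf a_i$. The edges $\mathbf a_i$ give $\partial_i\phi_i=0$. The edges $\mathbf a_i-\mathbf a_j$ then give $\partial_i\phi_j+\partial_j\phi_i=0$.

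For distinct $i,j,l$, the quantity $\partial_l\partial_i\phi_j$ is symmetric in $(l,i)$ and antisymmetric in $(i,j)$, so it vanishes. It also vanishes when $j\in\{i,l\}$ and $i\ne l$. Hence $\xi$ is affine on the cell, and the same relations make its linear part skew-symmetric.

Adjacent cells share points spanning a hyperplane. A skew-symmetric matrix that vanishes on a hyperplane is zero, so the motions of adjacent cells agree. The cells of $\mathcal P_k$ are connected under adjacency, which proves rigidity.
\end{proof}

\end{document}
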